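# Hilbert Space Diffusion in Local Quantum Circuits with an Approximate Finite Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate symmetry is expected to enhance the ramp of the spectral form factor (SFF) by an effective number of sectors, which decays at golden-rule rates. We prove this for local chains of fixed local dimension. The unperturbed systems are symmetric, disordered dual-unitary Floquet circuits on $L$ sites, each site carrying the regular representation of a finite group $G$ and two neutral qubits. Every gate is perturbed, with strength $\epsilon$, by a nearest-neighbour operator that may break both the symmetry and dual unitarity. We assume a spreading condition on the disorder, and that no broken symmetry has zero rate. Then $\mathrm{SFF}(t)/t=\sum_{g\in G}e^{-\Gamma_gt}+o(1)$, with Green–Kubo rates $\Gamma_g$, for $\log^2L\ll t\ll\min(L,1/|\epsilon|)$ and $|\epsilon|\ll\log^{-6}L$. This window contains the whole crossover when $L^{-1}\ll|\epsilon|\ll L^{-1/2}/\log L$. For $G=\mathbb Z_Q$ broken by unit charges, the formula is the Hilbert space diffusion law predicted by Baumgartner, Delacrétaz, Nayak and Sonner. For non-abelian $G$ it cannot in general come from a Markov chain on the symmetry sectors. When also $t\gg\log^4L$, we prove that the symmetry operators decay in real time at the same rates.

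## 1 Introduction

Level repulsion in a chaotic quantum system shows up as a linear ramp in the spectral form factor. An exact symmetry makes the ramp steeper, because each sector contributes separately. If the symmetry is only approximate, this enhancement must fade with time. Baumgartner, Delacrétaz, Nayak and Sonner [1] described the fading for a $\mathbb Z_Q$ symmetry whose breaking connects neighbouring charges. They found
$$\mathrm{SFF}(t)=N_{\rm sectors}(t)\,\mathrm{SFF}_{\rm RMT}(t),\qquad N_{\rm sectors}(t)=\sum_{n=0}^{Q-1}e^{-4\Gamma t\sin^2(\pi n/Q)},\tag{1.1}$$
where $\Gamma$ is a golden-rule hopping rate. The charge performs a random walk, which they call Hilbert space diffusion, and the SFF grows as $\sqrt t$ at intermediate times.

They obtained (1.1) for random block matrices, from the golden rule and from a $\sigma$-model, and tested it numerically. They argued that it should hold in spin chains, and proposed spatial locality as a next step. The link between spectral statistics and return probabilities goes back to Altshuler and Shklovskii [2]. It was developed for many-body systems in [3], derived for circuits of infinite local dimension in [4], and applied to approximate hidden symmetries in [5].

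A local chain is harder than a random matrix. It has only $O(L)$ random parameters, and the same gates return in every period. Bertini, Kos and Prosen [6, 7] proved the ramp for dual-unitary circuits, taking $L\to\infty$ at fixed $t$. Their result has since been transferred to static Hamiltonians [8]. To prove (1.1) one must control times that grow with $L$, together with an extensive perturbation that generally destroys dual unitarity. Riddell, von Keyserlingk, Prosen and Bertini [9] studied such perturbations, and derived stability of the ramp conditionally on two assumptions which they checked numerically.

In this paper we prove, for the circuits and the time window specified in Section 2, that
$$N_{\rm sectors}(t)=\sum_{g\in G}e^{-\Gamma_gt}.\tag{1.2}$$
Here $G$ is any finite group, and $\Gamma_g$ is a Green–Kubo sum for the change of the perturbation under $g$. The perturbation may be deterministic. The rates are labelled by group elements rather than by sectors, and for non-abelian groups this leads to a crossover that no classical walk on the sectors reproduces. In a slightly smaller window, we also show that $e^{-\Gamma_gt}$ is the autocorrelation function of the symmetry operator itself. Both the spectral and the dynamical side of the return probability formula are therefore established in one model.

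The proof uses two transfer matrices in turn. The one acting in space has a gap, which reduces the ring to strips of width $O(\log L)$. The one acting in time is then analysed on these strips. There ordinary unitarity cancels, to all orders in $\epsilon$, the terms that would spoil the ramp.

**Plan of the paper.** Section 2 defines the model and states the results. Section 3 introduces the two transfer matrices, and Section 4 proves the main theorems. The gap that they use is proved in Section 5. Section 6 discusses what remains open. Appendix A verifies our disorder assumption for explicit ensembles.

## 2 Golden-rule rates and the number of sectors

### 2.1 The circuit

Let $G$ be a finite group. Each site carries $\mathfrak h=\mathbb C[G]\otimes\mathbb C^2\otimes\mathbb C^2$, of dimension $d=4|G|$. The group acts by left multiplication $\rho(g)$ on the first factor. Thus $\rho(g)$ is a permutation matrix, traceless for $g\ne e$. We write $R_g$ for its tensor power on any set of sites. An operator is *symmetric* if it commutes with every $R_g$.

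We write $\operatorname{Tr}$ for the trace and $\operatorname{tr}$ for the normalised trace. We set $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$, with norm $\|\cdot\|_2$. The operator norm is $\|\cdot\|$. For maps on operators it is taken with respect to $\|\cdot\|_2$.

The dual of a two-site operator is defined by $\langle bb'|\widetilde W|aa'\rangle=\langle a'b'|W|ab\rangle$. Taking duals preserves $\langle\cdot,\cdot\rangle$ and commutes with conjugation by $R_g$. A gate is *dual-unitary* if $W$ and $\widetilde W$ are both unitary.

Take a ring of even length $L$. To the bonds $(x,x+1)$ attach independent, identically distributed pairs $(W_x,V_x)$. Here $W_x$ is a symmetric dual-unitary gate, and $V_x$ is a Hermitian two-site operator with $\|V_x\|\le1$. Put
$$W_x^\epsilon=e^{-i\epsilon V_x}W_x,\qquad U=\prod_{x\text{ odd}}W_x^\epsilon\prod_{x\text{ even}}W_x^\epsilon,\qquad\mathrm{SFF}(t)=\mathbb E\,|\operatorname{Tr}U^t|^2 .$$
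In this normalisation the circular unitary ensemble has $\mathrm{SFF}_{\rm RMT}(t)=t$.

Let $\mathcal U$ be the group of symmetric two-site unitaries and $\mathcal U'$ its commutator subgroup. Our first assumption says that the disorder spreads through this group.

**(A)** For independent copies $W,W'$, the laws of $\widetilde W^\dagger\widetilde W'$ and of $\widetilde W\widetilde W'^\dagger$ each have a convolution power that dominates a positive multiple of the Haar measure of a closed subgroup of $\mathcal U$ containing $\mathcal U'$.

For every $G$, Appendix A shows that (A) holds for
$$W=(u_1\otimes u_2)\,\mathrm{SWAP}\,e^{i\theta}\,(u_3\otimes u_4).\tag{2.1}$$
Here the $u_i$ are symmetric one-site unitaries, $e^{i\theta}$ is a symmetric diagonal unitary, and these parameters have any joint density. The disorder may be arbitrarily weak.

### 2.2 Relaxation rates

Let $\delta_x^g=R_g^\dagger V_xR_g-V_x$. Let $\delta^g_x(s)$ be its Heisenberg operator in the infinite unperturbed chain, inserted just after the gate $W_x$ of period $s$. Define
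$$\Gamma_g=\epsilon^2L\gamma_g,\qquad\gamma_g=\frac12\sum_{x,s\in\mathbb Z}\mathbb E\,\big\langle\delta_x^g(s),\delta_0^g(0)\big\rangle .\tag{2.2}$$
We show in Section 3 that the sum converges and is nonnegative. Let $H=\{g:\delta^g=0\text{ almost surely}\}$ be the unbroken subgroup. Our second assumption is that the golden rule detects every broken symmetry.

**(B)** $\gamma_g>0$ for all $g\notin H$.

For example, suppose that the $V_x$ carry independent fair random signs. The terms $x\ne0$ in (2.2) then average to zero. The terms $x=0$, $s\ne0$ vanish by Lemma 5 below, applied to a single bond. So $\gamma_g=\frac12\mathbb E\|\delta^g\|_2^2$, and (B) holds.

Throughout, $c$, $C$ and implied constants are positive and depend only on $G$ and the law of $(W,V)$.

**Theorem 1 (Spectral form factor).** *Assume (A) and (B). There are $c,C$ such that, whenever $L\ge C$ and*
$$C\log^2L\le t\le cL,\qquad|\epsilon|t\le c,\qquad|\epsilon|\log^6L\le c,\tag{2.3}$$
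*we have*
$$\frac{\mathrm{SFF}(t)}t=\sum_{g\in G}e^{-\Gamma_gt(1+r_g)}+O(L^{-10}),\qquad|r_g|\le C|\epsilon|\log^6L .$$
*In particular,*
$$\frac{\mathrm{SFF}(t)}t=\sum_{g\in G}e^{-\Gamma_gt}+O\big(|\epsilon|\log^6L+L^{-10}\big).$$
*If $H=G$, the last condition in (2.3) is unnecessary and $\mathrm{SFF}(t)/t=|G|+O(L^{-10})$.*

**Theorem 2 (Dynamics).** *Assume (A), (B), (2.3), $L\ge C$ and $t\ge C\log^4L$. Then for every $g\in G$,*
$$F_g(t):=\mathbb E\operatorname{tr}\big(R_g^\dagger U^tR_gU^{-t}\big)=e^{-\Gamma_gt}+O\Big(|\epsilon|\log^6L+\frac{\log^4L}{t}\Big).$$
*Consequently $\mathrm{SFF}(t)/t=\sum_gF_g(t)$ up to an error of the same size.*

Take for instance $\epsilon=L^{-\alpha}$ with $\frac12<\alpha<1$. The crossover occurs at $t\asymp L^{2\alpha-1}$, and the theorems apply up to $t\asymp L^\alpha$. They thus cover the enhanced ramp $|G|t$, the entire crossover, and the final ramp $|H|t$.

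### 2.3 Diffusion among charges

Let $G$ be abelian. Decompose $V=\sum_\chi V_\chi$ over characters, with $R_g^\dagger V_\chi R_g=\chi(g)V_\chi$. Different charges stay orthogonal under the unperturbed evolution, so
$$\Gamma_g=\sum_{\chi\ne1}w_\chi\big(1-\operatorname{Re}\chi(g)\big),\qquad w_\chi=w_{\bar\chi}=\epsilon^2L\sum_{x,s}\mathbb E\langle V_{\chi,x}(s),V_{\chi,0}(0)\rangle .$$
Hence $e^{-\Gamma_gt}$ is the characteristic function of a random walk on the charges that jumps by $\chi$ at rate $w_\chi$.

Now measure the charge at times $0$ and $t$, starting from the infinite-temperature state. The characteristic function of the transferred charge is exactly $F_g(t)$. Theorem 2 says that this charge is distributed as the walk. It also says that $\mathrm{SFF}(t)/t$ is $|G|$ times the probability that the two measurements agree, up to the stated error.

Let $G=\mathbb Z_Q$ with $Q\ge3$, and let $V$ change the charge by $\pm1$, at rate $\Gamma=w_{\pm1}>0$. Then $\Gamma_n=4\Gamma\sin^2(\pi n/Q)$, and Theorem 1 is (1.1). Taking $L$ large first and then $Q$, we get $\mathrm{SFF}(t)\simeq Q\sqrt{t/4\pi\Gamma}$ for $1\ll\Gamma t\ll Q^2$, and a Thouless time of order $Q^2/\Gamma$.

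If instead all the $w_\chi$ equal $\Gamma$, we get $N_{\rm sectors}=1+(Q-1)e^{-Q\Gamma t}$. This is the 'non-local' law of [1].

### 2.4 Non-abelian symmetries

For non-abelian $G$ the rates need not be constant on conjugacy classes. Take $G=S_3$. Let $V_x$ be an independent random sign times a real function $f$ of the group label at site $x$. Then
$$\gamma_g=\frac1{12}\sum_{h\in S_3}\big(f(gh)-f(h)\big)^2 .$$
For generic $f$ this takes five distinct values: zero, one for each transposition, and one for the two 3-cycles. So (1.2) contains five distinct exponentials. But $S_3$ has only three irreducible sectors. No weighted sum of the return probabilities of a time-homogeneous Markov chain on these sectors can produce five.

## 3 Two transfer matrices

### 3.1 Evolution in space

We use the space-time duality of [6, 7]. The network for $\operatorname{Tr}U^t$ has layers $j\in\mathbb Z_{2t}$, and bond $x$ acts in the layers $j\equiv x\pmod2$. Read sideways, the column of gates on bond $x$ is the operator $A_x^\epsilon=(\widetilde{W^\epsilon_x})^{\otimes t}$ on $\mathcal K=\mathfrak h^{\otimes\mathbb Z_{2t}}$. Its factors act on the pairs $(j,j+1)$ with $j\equiv x$. Thus $\operatorname{Tr}U^t=\operatorname{Tr}(A^\epsilon_{L-1}\cdots A^\epsilon_0)$.

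Let $\mathcal T_e$ and $\mathcal T_o$ be the maps $Y\mapsto\mathbb E\,A^\epsilon_xYA_x^{\epsilon\dagger}$ for even and odd $x$, and put $\mathcal T_\epsilon=\mathcal T_o\mathcal T_e$. By independence,
$$\mathrm{SFF}(t)=\operatorname{Tr}\mathcal T_\epsilon^{L/2}.\tag{3.1}$$
We have $\|\widetilde{W^\epsilon}-\widetilde W\|\le d\|W^\epsilon-W\|_2\le d|\epsilon|$. Hence, for $|\epsilon|t\le1$, each of $\mathcal T_e,\mathcal T_o,\mathcal T_\epsilon$ differs from its value at $\epsilon=0$ by $O(|\epsilon|t)$.

Let $\Pi$ be the shift of $\mathcal K$ by two sites. It commutes with every column. Put
$$e_{k,g}=\Pi^kR_g\quad(k\in\mathbb Z_t,\ g\in G),\qquad\mathcal F=\operatorname{span}\{e_{k,g}\},$$
and let $P$ be the orthogonal projector onto $\mathcal F$. At $\epsilon=0$, the maps $\mathcal T_e$ and $\mathcal T_o$ are contractions that fix $\mathcal F$ pointwise, so they commute with $P$.

**Lemma 3.** *If $(k,g)\ne(0,e)$ and $X$ acts on at most $\ell<2t$ sites, then $|\operatorname{tr}(\Pi^kR_gX)|\le d^{\ell-t}\|X\|$.*

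*Proof.* If $k=0$, an untouched site contributes the factor $\operatorname{tr}\rho(g)=0$. Let $k\neq0$. A basis configuration contributes to the trace only if it agrees with its image under $(\Pi^kR_g)^{-1}$ outside the support of $X$. It is then determined by its values on that support and at one site of each cycle of $\Pi^k$. There are at most $t$ cycles, so at most $d^{\ell+t}$ of the $d^{2t}$ configurations contribute. ∎

In particular, the Gram matrix of the $e_{k,g}$ is $1+O(td^{-t})$ in operator norm. The next statement is proved in Section 5.

**Proposition 4.** *Under (A), there is $\Delta>0$ such that $\|\mathcal T_0-P\|\le1-\Delta$ for all sufficiently large $t$.*

### 3.2 Evolution in time

Consider the strip with bonds $0,\dots,m-1$ and sites $0,\dots,m$. We define a map $\mathcal M_g(\epsilon)$ on its operators, describing one period. Each gate acts by
$$X\mapsto e^{-i\epsilon R_g^\dagger V_xR_g}\,W_xXW_x^\dagger\,e^{i\epsilon V_x}.$$
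In a layer where an end site has no gate, that site is *reset*: we take the normalised partial trace over it and put the identity there.

With $A=A^\epsilon_{m-1}\cdots A^\epsilon_0$, we have
$$\operatorname{tr}\big(R_g^\dagger AR_gA^\dagger\big)=\operatorname{Tr}\mathcal M_g(\epsilon)^t .\tag{3.2}$$
Indeed, the two sides are the same tensor network. The contractions of the end legs, together with the normalisation $d^{-2t}$, are the $2t$ resets.

At $\epsilon=0$ the map is a contraction $\mathcal M$ that does not depend on $g$. Let $pX=(\operatorname{tr}X)1$. The following is the usual light-cone argument for dual-unitary gates [10].

**Lemma 5.** *We have $\mathcal M^{m+1}=p$. Unperturbed two-point functions of operators in the strip are the same whether computed with resets or in the infinite chain.*

*Proof.* Expand in strings of one-site operators, each either traceless or the identity. If $\operatorname{tr}X=0$, dual unitarity says that $W(X\otimes1)W^\dagger$ has zero partial trace over the right site. The mirror statement also holds.

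Follow the rightmost nontrivial site of a string. If it enters a gate from the left, it moves one step right, and it does so in every later layer until it is reset. If it enters from the right, there are two possibilities. It may stay, and then it starts to move right. Or it may move one step left, and then it enters the next gate from the right or is reset. A reset annihilates the string. So no nontrivial string survives $2m+2$ layers.

In the infinite chain, a string that a reset would have removed has an edge that moves outward forever. It never again overlaps with an operator in the strip. ∎

**Lemma 6.** *Let $X_x$ be a bounded traceless operator on bond $x$, given by a fixed function of $(W_x,V_x)$. Then $\mathbb E\langle X_y(s),X_0(0)\rangle$ vanishes for $|s|\ge|y|+3$, and is $O(e^{-c|y|})$.*

*Proof.* The first claim follows from Lemma 5. For the second we may assume $y\ge1$. Take the strip with bonds $0,\dots,y$, with $\epsilon=0$ and $t$ large. In the network (3.2), insert $X_0$ in period $0$ of $A$, and $X_y^\dagger$ in period $s$ of $A^\dagger$. The long arc of the time circle contains $\mathcal M^{m+1}=p$, so the network equals $\langle X_y(s),X_0(0)\rangle$.

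Read in the space direction, its expectation is $\langle B',\mathcal SB\rangle$. Here $\mathcal S$ is an alternating product of $y-1$ factors $\mathcal T_o,\mathcal T_e$. The operators $B$ and $B'$ act on two sites of $\mathcal K$, are bounded uniformly in $t$, and $B=\mathbb E[\widetilde{X_0W_0}\,\widetilde W_0^\dagger]$. This operator is traceless because taking duals preserves inner products. By Lemma 3, $\|PB\|_2\to0$ as $t\to\infty$. Proposition 4 now gives the bound. ∎

For a given sample, define
$$S_m=\frac12\sum_{x,y=0}^{m-1}\sum_{s\in\mathbb Z}\langle\delta_y^g(s),\delta_x^g(0)\rangle .$$
By Lemma 5, $S_m=O(m^3)$. It is nonnegative, being the limit of $\frac1{2T}\|\sum_{0\le s<T}\sum_x\delta^g_x(s)\|_2^2$. The ensemble is invariant under a shift by one site and one layer. So Lemma 6 shows that (2.2) converges, and that
$$\mathbb ES_{m+2}-\mathbb ES_m=2\gamma_g+O(e^{-cm}).\tag{3.3}$$
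In particular $\gamma_g=\lim\mathbb ES_m/m\ge0$.

**Lemma 7.** *Let $m\ge2$ and $|\epsilon|\le c/m^2$. For every sample there is a number*
$$\mu=1-\epsilon^2S_m+O(|\epsilon|^3m^5)$$
*such that, for all $t\ge1$,*
$$\operatorname{Tr}\mathcal M_g(\epsilon)^t=\mu^t+O(d^{2m+2}e^{-t/m}),$$
$$\langle1,\mathcal M_g(\epsilon)^t1\rangle=\mu^t\big(1+O(\epsilon^2m^4)\big)+O(me^{-t/m}).$$
*If $g\in H$, then $\mu=1$ almost surely.*

*Proof.* By Lemma 5,
$$(z-\mathcal M)^{-1}=\frac p{z-1}+\sum_{s=0}^m z^{-s-1}\mathcal M^s(1-p).$$
This has norm $O(m)$ on the region where $|z|\ge1-1/m$ and $|z-1|\ge1/(2m)$. Also $\|\mathcal M_g(\epsilon)-\mathcal M\|=O(m|\epsilon|)$, even for complex $\epsilon$. So the resolvent bound persists on a complex disc $|\epsilon|\le2c/m^2$.

On this disc there is one simple eigenvalue $\mu$ with $|\mu-1|<1/(2m)$. It is analytic in $\epsilon$, and its spectral projector $p_\epsilon$ is analytic and bounded. All other eigenvalues have modulus below $1-1/m$, which gives the formula for the trace.

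A contour integral gives $\|\mathcal M_g(\epsilon)^t(1-p_\epsilon)\|=O(me^{-t/m})$. Differentiating $p_\epsilon^2=p_\epsilon$ shows that $\langle1,p_\epsilon1\rangle$ has no linear term. Cauchy's estimate then gives $\langle1,p_\epsilon1\rangle=1+O(\epsilon^2m^4)$. It also bounds the third-order remainder of $\mu$ by $O(m^{-1}(|\epsilon|m^2)^3)$.

It remains to compute two Taylor coefficients. Write $\mathcal M_g(\epsilon)=\mathcal M+\epsilon\mathcal M_1+\epsilon^2\mathcal M_2+\cdots$. The first-order insertion after a gate is $\mathcal DX=-i(R_g^\dagger VR_gX-XV)$. It satisfies
$$\mathcal D1=-i\delta^g,\qquad\operatorname{tr}\mathcal DX=-i\operatorname{tr}(\delta^gX).$$
Since $\delta^g$ is traceless, the linear coefficient of $\mu$ vanishes. The quadratic coefficient is
$$\langle1,\mathcal M_21\rangle+\sum_{s\ge0}\langle1,\mathcal M_1\mathcal M^s(1-p)\mathcal M_11\rangle .$$
Two insertions at the same application of a gate contribute $-\frac12\|\delta^g\|_2^2$. Each unordered pair of distinct applications, counted modulo time translation, contributes minus the corresponding two-point function of $\delta^g$. By Lemma 5 the total is $-S_m$.

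Finally, if $g\in H$ then $\mathcal M_g(\epsilon)1=1$. ∎

## 4 From strips to the ring

The next lemma recovers the leading part of a transfer matrix from two of its short powers. The idea of extracting leading eigenvalues from short chains with modified boundaries was used numerically by Garratt and Chalker [11].

**Lemma 8.** *Let $\mathcal T$ act on a Hilbert space of dimension $N$. Let $P$ be an orthogonal projector with $\mathcal TP=P\mathcal T=P$ and $\|\mathcal T-P\|\le1-\Delta$. Put $\vartheta=1-\Delta/2$. If $\|\mathcal T'-\mathcal T\|$ is small enough in terms of $\Delta$, there is an operator $\mathcal E$ on the range of $P$ such that, with $Z(n)=P\mathcal T'^nP$,*
$$|\operatorname{Tr}\mathcal T'^n-\operatorname{Tr}\mathcal E^n|\le N\vartheta^n,\qquad\|Z(n+1)-\mathcal EZ(n)\|\le C_\Delta\vartheta^n\qquad(n\ge1).$$

*Proof.* On the region where $|z|\ge\vartheta$ and $|z-1|\ge\Delta/4$, the resolvent of $\mathcal T$ has norm at most $4/\Delta$. Hence that of $\mathcal T'$ has norm at most $8/\Delta$.

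Let $P'$ be the spectral projector of $\mathcal T'$ for the disc $|z-1|<\Delta/4$. It is close to $P$, so the restriction $I$ of $P$ to the range of $P'$ has a bounded inverse. Set $\mathcal E=I\mathcal T'I^{-1}$. The remaining spectrum lies in $|z|<\vartheta$, which gives the first bound. Moreover $\|\mathcal T'^n(1-P')\|\le C_\Delta\vartheta^n$. So $Z(n)=\mathcal E^nPP'P+O(\vartheta^n)$, which gives the second. ∎

### 4.1 Proof of Theorem 1

Call a quantity *negligible* if it is $O(L^{-20})$. Take $n=\lceil\kappa\log L\rceil$, with $\kappa$ so large that $\vartheta^n$ and the error in (3.3) for $m=2n$ are negligible. The constants in (2.3) are chosen after $\kappa$.

Since $|\epsilon|t\le c$, Lemma 8 applies with $\mathcal T=\mathcal T_0$ and $\mathcal T'=\mathcal T_\epsilon$. Since $t\le cL$, the quantity $d^{4t}\vartheta^{L/2}$ is negligible. By (3.1),
$$\mathrm{SFF}(t)=\operatorname{Tr}\mathcal E^{L/2}+O(L^{-20}).\tag{4.1}$$
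We find $\mathcal E$ by computing $Z(n)$ and $Z(n+1)$. With $A=A^\epsilon_{2n-1}\cdots A^\epsilon_0$,
$$\langle e_{k,g},\mathcal T_\epsilon^ne_{l,h}\rangle=\mathbb E\operatorname{tr}\big(\Pi^{l-k}R_g^\dagger AR_hA^\dagger\big).\tag{4.2}$$

*Off-diagonal entries.* Let $(k,g)\ne(l,h)$. Write each perturbed dual gate as $(1+B)\widetilde W$, with $\|B\|\le d|\epsilon|$, and expand the $4nt$ gates of $A$ and $A^\dagger$.

In a term with $j$ factors $B$, move these factors outward through the unperturbed gates. Each spreads over at most $4n$ sites. The unperturbed gates are unitary and commute with $R_h$, so they cancel. The term therefore has the form $R_hX$, where $\|X\|\le(d|\epsilon|)^j$ and $X$ acts on at most $4nj$ sites.

For $j\le t/(8n)$ we apply Lemma 3 with $\ell=t/2$. For larger $j$ we use $1\le e^{j-t/(8n)}$. This bounds (4.2) by
$$\big(d^{-t/2}+e^{-t/(8n)}\big)(1+ed|\epsilon|)^{4nt}\le e^n\big(d^{-t/2}+e^{-t/(8n)}\big).$$
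This is negligible because $t\ge C\log^2L$.

*Diagonal entries.* By (3.2), these equal $z_g(n)=\mathbb E\operatorname{Tr}\mathcal M_g(\epsilon)^t$ for the strip with $m=2n$, whatever the value of $k$. The first two conditions in (2.3) make $|\epsilon|m^2$ small, so Lemma 7 applies. They also make $d^{2m+2}e^{-t/m}$ negligible.

If $g\in H$, we obtain $z_g(n)=1+O(L^{-20})$, and we set $\lambda_g=1$.

If $g\notin H$, then $t|\mu-1|=O(t\epsilon^2n^3)=O(|\epsilon|n^3)$ is small. Expanding $\mu^t$ gives
$$z_g(n)=1-\epsilon^2t\,\mathbb ES_{2n}+O(t|\epsilon|^3n^6)+O(L^{-20}).$$
The same holds with $n+1$ in place of $n$. By (3.3) and (B),
$$\frac{z_g(n+1)}{z_g(n)}=\lambda_g+O(L^{-20}),\qquad\lambda_g=e^{-2\epsilon^2t\gamma_g(1+r_g)},\quad|r_g|\le C|\epsilon|n^6 .\tag{4.3}$$
The last condition in (2.3) gives $|r_g|\le\frac12$, so $|\lambda_g|\le1$. That condition has been used only for $g\notin H$.

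*Conclusion.* Orthonormalise the $e_{k,g}$ using the inverse square root of their Gram matrix. There are $t|G|=O(L)$ of them. In this basis $Z(n)$ and $Z(n+1)$ are diagonal up to $O(L^{-19})$ in norm, and their diagonal entries are close to $1$. Lemma 8 gives
$$\mathcal E=Z(n+1)Z(n)^{-1}+O(L^{-20})=\operatorname{diag}(\lambda_g)+O(L^{-19}),$$
where each $\lambda_g$ occurs $t$ times. Since $|\lambda_g|\le1$, we get
$$\operatorname{Tr}\mathcal E^{L/2}=t\sum_g\lambda_g^{L/2}+O(tL^{-18}).$$
With (4.1), this is the first formula of the theorem. The second follows from the inequality $|e^{-x(1+r)}-e^{-x}|\le|r|xe^{-x/2}\le|r|$, valid for $x\ge0$ and $|r|\le\frac12$. ∎

### 4.2 Proof of Theorem 2

If $g\in H$ then $F_g=1$, so let $g\notin H$. The network for $F_g$ is the network for the SFF, cut at time $0$, with $\rho(g)$ attached on both sides of the cut at every site.

Let $D$ be the orthogonal projector onto those operators on $\mathcal K$ that have the tensor factor $\rho(g)$ at site $0$. In the space direction, the cut inserts $D$ between consecutive columns. Therefore
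$$F_g(t)=\operatorname{Tr}\widehat{\mathcal T}_\epsilon^{\,L/2},\qquad\widehat{\mathcal T}_\epsilon=D\mathcal T_oD\mathcal T_e .$$
The contraction $\widehat{\mathcal T}_0$ fixes $R_g$. We claim that its norm on $R_g^\perp$ is at most $1-\Delta'$ for all large $t$, with some $\Delta'>0$.

Suppose not. Along a sequence $t\to\infty$ there are unit vectors $X\perp R_g$ with $\|\widehat{\mathcal T}_0X\|_2\to1$. Since $D$ is an orthogonal projector, $\|(1-D)\mathcal T_eX\|_2\to0$, and so $\|\mathcal T_0X\|_2\to1$. Proposition 4 gives $\|X-PX\|_2\to0$. It follows that $\|DPX\|_2\to1$.

On the other hand, $De_{0,h}=\delta_{gh}R_g$. For $k\ne0$, the partial trace removes site $0$ from its cycle, and $De_{k,h}$ is $d^{-1}e_{k,h}$ multiplied by a two-site unitary. By Lemma 3 these vectors have exponentially small mutual overlaps. So $D$ has norm at most $d^{-1}+o(1)$ on $\mathcal F\cap R_g^\perp$. This contradiction proves the claim.

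Now apply Lemma 8, with $\Delta'$ and the rank-one projector onto $R_g$, increasing $\kappa$ if necessary. Reading the network in the time direction,
$$Z(n)=\langle R_g,\widehat{\mathcal T}_\epsilon^{\,n}R_g\rangle=\mathbb E\langle1,\mathcal M_g(\epsilon)^t1\rangle\qquad(m=2n).$$
At the two end sites the cut is adjacent to a reset and has no further effect.

By Lemma 7, $Z(n)$ has the same expansion as $z_g(n)$, with an extra error $O(\epsilon^2n^4)$. So (4.3) holds for $Z(n+1)/Z(n)$, now with $|r_g|\le C(|\epsilon|n^6+n^4/t)$. This is at most $\frac12$ under our hypotheses, and the proof ends as in Section 4.1. ∎

## 5 The gap of the symmetric circuit

We now prove Proposition 4, so $\epsilon=0$ throughout this section. The external input is a theorem of Ershov and Jaikin-Zapirain [12, Theorem 1.1]:

> For a finitely generated associative ring $\mathcal R$ with unit, the group $EL_3(\mathcal R)$ generated by the elementary matrices has Kazhdan's property (T).

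This means the following. For any finite generating set and any unitary representation, the distance of a vector from the invariant subspace is at most a constant times its largest displacement by a generator. The constant does not depend on the representation.

We map one such group to products of finite linear groups, following Kassabov's construction of expanders [13]. His expanders have been applied to quantum circuits in [14, 15].

Suppose that the proposition fails. Then, along a sequence $t\to\infty$, there are unit vectors $X\perp\mathcal F$ with $\|\mathcal T_0X\|_2\to1$. Put $Y=\mathcal T_eX$, so that $Y\perp\mathcal F$ and $\|Y\|_2\to1$. We shall show that $Y$ is within $o(1)$ of $\mathcal F$, which is a contradiction.

### 5.1 Invariance under layers

The variances
$$\mathbb E\|A_0XA_0^\dagger-Y\|_2^2=1-\|Y\|_2^2,\qquad\mathbb E\|A_1YA_1^\dagger-\mathcal T_oY\|_2^2=\|Y\|_2^2-\|\mathcal T_oY\|_2^2$$
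tend to zero. Let $f(w)$ be the displacement of $Y$ under conjugation by $w^{\otimes t}$ on the even pairs. Comparing two independent samples gives $\mathbb Ef(\widetilde W\widetilde W'^\dagger)\to0$.

The function $f$ is subadditive on $\mathcal U$. By (A), its Haar mean over a subgroup containing $\mathcal U'$ tends to zero. Its supremum over that subgroup is at most twice its mean. The same argument applies on the odd pairs, using $\widetilde W^\dagger\widetilde W'$.

Call $w^{\otimes t}$, placed on the even or on the odd pairs, a *layer* if $w\in U(1)\,\mathcal U'$. We have shown that conjugation by any product of boundedly many layers moves $Y$ by $o(1)$, uniformly.

Every gate on the four neutral qubits of a pair gives a layer. Label these qubits $b,a_1,a_2,a_3$ in each even pair. They form four registers with configurations in $\mathbb F_2^t$. We write $a=(a_1,a_2,a_3)$.

### 5.2 Exceptional configurations

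Call $b$ *aperiodic* if its $t$ cyclic shifts are distinct. Let $J_{\rm per}$ project onto the other configurations of $b$. Let $q$ project onto the span of $|0\rangle^{\otimes3t}$ and $|+\rangle^{\otimes3t}$ in the $a$ registers. Define $1-J=(1-J_{\rm per})(1-q)$. We claim that
$$\|JY\|_2+\|YJ\|_2\to0.\tag{5.1}$$
Let a bar denote the average over conjugation by one Haar-random $u\in SU(2)$, applied to every neutral qubit. By Section 5.1, both $\|JY\|_2^2$ and $\|YJ\|_2^2$ are at most $\|\bar J\|+o(1)$. Also
$$J\le q+\sum_{\ell\mid t,\ \ell\text{ prime}}J_\ell .$$
Here $J_\ell$ projects onto the $b$ of period $t/\ell$. It is a tensor product of $t/\ell$ copies of the projector $j_\ell$ onto the span of $|0\rangle^{\otimes\ell}$ and $|1\rangle^{\otimes\ell}$. We bound the three kinds of terms separately.

- The projector $q$ is at most twice the sum of the two pure-state projectors. Each of these averages to the symmetric projector divided by $3t+1$. So $\|\bar q\|\le4/(3t+1)$.

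- For $\ell\ge3$ we have $\|j_\ell u^{\otimes\ell}j_\ell\|\le|u_{00}|^\ell+|u_{01}|^\ell$. The number $v=|u_{00}|^2$ is uniform on $[0,1]$. By monotonicity of $\ell^p$ norms,
$$\|\bar J_\ell\|^2\le\mathbb E\big(|u_{00}|^3+|u_{01}|^3\big)^{t/3}\le\mathbb E\max(v,1-v)^{t/6}\le12/t .$$
There are at most $\log_2t$ such primes.

- For $\ell=2$, a rotated $j_2$ projects onto the plane orthogonal to a uniformly random real axis in the spin-one space $\mathbb C^3$. Three independent planes almost surely intersect only in $0$. The product of their projectors then has norm $\eta<1$. Hence $\|\bar J_2\|^3\le\mathbb E\,\eta^{t/2}\to0$.

This proves (5.1).

### 5.3 The neutral registers

Let $\mathcal R=\mathbb F_2\langle\xi,\zeta\rangle$ be the free algebra on two generators, and let $\Lambda=EL_3(\mathcal R)$. For each $b$, define $\pi_b:\mathcal R\to M_t(\mathbb F_2)$ by sending $\xi$ to the cyclic shift, $(\xi v)_\tau=v_{\tau+1}$, and $\zeta$ to $\operatorname{diag}(b)$. Then $\sigma\in\Lambda$ acts on $\mathcal K$ by $|b,a\rangle\mapsto|b,\pi_b(\sigma)a\rangle$. This action commutes with $\Pi$ and with $J$.

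The group $\Lambda$ is generated by the elementary matrices with entry $1$, $\xi$ or $\zeta$. Those with entry $1$ or $\zeta$ act as a layer of CNOT or Toffoli gates. Those with entry $\xi$ act as three layers: permute the qubits within the even pairs, apply a CNOT across each odd pair, and undo the permutation. By property (T), $Y=Y'+o(1)$ for some $Y'$ that commutes with $\Lambda$.

Let $b$ be aperiodic, and consider the element
$$\prod_{j=0}^{t-1}\big(\xi^j\zeta\xi^{t-j}+1+b_j\big)\in\mathcal R .$$
Under $\pi_b$ it maps to a diagonal matrix unit. Under $\pi_{b'}$ it maps to zero whenever $b'$ is not a shift of $b$. The ideal that it generates therefore maps onto $M_t(\mathbb F_2)$ under $\pi_b$, and to zero under $\pi_{b'}$. So a subgroup of $\Lambda$ acts as all of $SL_{3t}(\mathbb F_2)$ over $b$, and trivially over $b'$.

The group $SL_{3t}(\mathbb F_2)$ is doubly transitive on nonzero vectors. It thus acts irreducibly and nontrivially on the range of $1-q$ in the $a$ registers.

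Apply Schur's lemma to the blocks of $(1-J)Y'(1-J)$ between two configurations $b$ and $b'$. A block vanishes unless $b'$ is a shift of $b$. In that case it is the corresponding power of $\Pi$, times an operator on the group labels. Therefore
$$(1-J)Y'(1-J)=(1-q)\sum_{k\in\mathbb Z_t}\Pi^kX_k ,$$
where each $X_k$ acts trivially on $a$, is diagonal in $b$, and is supported on aperiodic $b$.

The terms of this sum are orthogonal, with or without the factor $1-q$. Dropping that factor changes the squared norm by a relative amount $O(2^{-3t})$. With (5.1), we obtain
$$Y=\sum_k\Pi^kX_k+o(1).$$

We shall use the following fact twice. If operators $B_k$ act trivially on the register $a_3$, then
$$\Big\|\sum_k\Pi^kB_k\Big\|_2^2=(1+o(1))\sum_k\|B_k\|_2^2 .\tag{5.2}$$
This holds because a nontrivial shift of that register has normalised trace at most $2^{-t/2}$.

Conjugate $Y$ by the layer that exchanges $b$ and $a_1$, and let $X_k'$ be the image of $X_k$. By (5.2), $\sum_k\|X_k-X_k'\|_2^2\to0$. The normalised partial trace over $a_1$ is an orthogonal projector. It fixes $X_k$, and it maps $X_k'$ to an operator $Y_k$ that acts on the group labels alone. Hence
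$$Y=\sum_k\Pi^kY_k+o(1).\tag{5.3}$$

### 5.4 The group labels

Let $r=r^\dagger=r^{-1}$ be a symmetric reflection on $\mathbb C[G]\otimes\mathbb C[G]$. Consider the gate that applies $r$, controlled by the qubit $b$ of a pair. The idle qubits make its determinant equal to $1$ in every symmetry block, so it lies in $\mathcal U'$. Let $K$ be the resulting layer, on either the even or the odd pairs.

Put $\Phi_r(B)=\frac12(B+rBr)$, which is an orthogonal projector. Averaging over the control qubits gives
$$\|KY_kK-Y_k\|_2^2=2\|(1-\Phi_r^{\otimes t})Y_k\|_2^2 .$$
By Section 5.1, (5.2) and (5.3), the sum of these quantities over $k$ tends to zero.

Let $\Phi$ be the orthogonal projector onto $\operatorname{span}\{\rho(g)\otimes\rho(g)\}$. It is a finite product of maps $\Phi_r$. To see this, write the algebra of symmetric operators as a direct sum of matrix algebras, and choose a basis in each. Take $r=1-2\pi$, where $\pi$ runs first over the projectors onto these basis vectors, and then over the projectors onto their Fourier transforms. The two successive dephasings project onto the commutant of the algebra. That commutant is the stated span.

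It follows that $\sum_k\|Y_k-\Phi^{\otimes t}Y_k\|_2^2\to0$, for both the even and the odd pairing.

Finally, the operators $\bigotimes_j\rho(g_j)$ are orthonormal. The even projector keeps those with $g_j=g_{j+1}$ for all even $j$, and the odd projector does the same for odd $j$. Their product therefore projects onto $\operatorname{span}\{R_g\}$. By (5.3), $Y$ is within $o(1)$ of $\mathcal F$. This contradiction proves Proposition 4. ∎

## 6 Discussion

For the circuits of Section 2, the golden rule determines the whole passage from the enhanced ramp to the final ramp, in the range of $\epsilon$ where that passage falls within (2.3). Each group element contributes $t$ leading eigenvalues of the spatial transfer matrix. Up to the errors we have stated, they equal the leading eigenvalue that governs the real-time decay of that symmetry operator. This is the reason for the return probability formula, and also the reason why it needs group elements rather than sectors.

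The case $H=G$ of Theorem 1 bears on the structural stability hypothesis of [9]. For a fixed small $\epsilon$, it gives the ramp of circuits that are not dual-unitary on rings of length up to $\exp(c/\sqrt{|\epsilon|})$, in the stated time window. It does not prove that hypothesis, which concerns $L\to\infty$ at fixed $\epsilon$.

### 6.1 Open directions

Our times satisfy $t\le c\min(L,1/|\epsilon|)$, far below the Heisenberg time. The bound $1/|\epsilon|$ arises because we compare transfer matrices in operator norm, and we do not expect it to be physical.

We have also treated only finite groups and Floquet dynamics. A $U(1)$ charge moves ballistically in a dual-unitary circuit [16]. The competition between Hilbert space diffusion and diffusion in real space, raised in [1], therefore needs a different starting point. Finally, when (B) fails we expect rates of higher order in $\epsilon$, which we have not computed.

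## Appendix A. Ensembles satisfying (A)

Let $\mathcal U_1$ be the group of symmetric one-site unitaries, and $\mathcal U_{\rm diag}$ the torus of symmetric diagonal two-site unitaries. We first show that $\mathcal U_1\times\mathcal U_1$ and $\mathcal U_{\rm diag}$ generate $\mathcal G=U(1)\,\mathcal U'$.

The symmetric two-site operators form the algebra $\mathcal A\otimes M_{16}$. Here $\mathcal A$ is generated by the right translations of the two group labels and by the functions of $g_1^{-1}g_2$. Let $\mathfrak L$ be the complex Lie algebra generated by our subgroups.

The algebra $\mathfrak L$ contains the one-site neutral operators and an entangling diagonal operator. As $\mathfrak{sl}_4\otimes\mathfrak{sl}_4$ is irreducible under $\mathfrak{sl}_4\oplus\mathfrak{sl}_4$, it contains $1\otimes\mathfrak{sl}_{16}$.

Since $\mathfrak{sl}_{16}$ is simple, the space $\{\alpha:\alpha\otimes\mathfrak{sl}_{16}\subset\mathfrak L\}$ contains the generators of $\mathcal A$. It is closed under products, because
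$$[\alpha\otimes E_{12},\beta\otimes E_{23}]=\alpha\beta\otimes E_{13}.$$
So it equals $\mathcal A$. The brackets $[\alpha\otimes E_{12},\beta\otimes E_{21}]$ then supply $[\mathcal A,\mathcal A]\otimes1$. Thus $\mathfrak L$ contains the Lie algebra of $\mathcal U'$.

Conversely, all our infinitesimal generators are orthogonal to $R_g$ for $g\ne e$. Their traceless parts are therefore orthogonal to the centre of $\mathcal A\otimes M_{16}$. The generated group is exactly $\mathcal G$. It is compact and connected, so a bounded number of factors suffices to reach every element.

The dual of the gate (2.1) is
$$\widetilde W=(u_4^T\otimes u_2)\,\mathrm{SWAP}\,e^{i\theta}\,(u_3\otimes u_1^T),$$
which is unitary and symmetric. Both $\widetilde W^\dagger\widetilde W'$ and $\widetilde W\widetilde W'^\dagger$ are real-analytic functions from a connected parameter manifold to $\mathcal G$. The image of each contains $\mathcal U_1\times\mathcal U_1$ and $\mathcal U_{\rm diag}$.

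For some $N$, the product of $N$ copies of either function is therefore onto $\mathcal G$. By Sard's theorem it is a submersion somewhere, and by analyticity it is a submersion almost everywhere. So the $N$-th convolution power of the law has a density.

The law is invariant under inversion. Its $2N$-th power therefore dominates a continuous nonnegative density that is positive near the identity. Since $\mathcal G$ is compact and connected, a further power dominates a positive multiple of Haar measure. This is (A). ∎
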